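\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\u{{\mathbf u}}
\def\v{{\mathbf v}}
\def\d{{\mathbf d}}
\def\e{{\mathbf e}}
\def\b{{\mathbf b}}
\def\D{{\mathbf D}}
\def\G{{\mathbf G}}
\def\H{{\mathbf H}}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\Q{{\mathcal Q}}
\def\T{{\mathcal T}}
\def\gama{{\boldsymbol\gamma}}
\def\Delt{{\boldsymbol\Delta}}
\def\ro{{\boldsymbol\rho}}
\def\PM{{\mathcal P_{\M}}}
\def\PL{{\mathcal P^{\boldsymbol\epsilon}_{\M}}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Multi-Layer Convolutional Sparse Modeling:\\ Optimal Local Stability of the Projection}
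\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multi-Layer Convolutional Sparse Coding (ML-CSC) model describes a signal by a cascade of locally sparse representations. Sulam, Papyan, Romano and Elad proved that projecting a noisy signal onto this model is stable at every layer. Their bound depends on the total energy of the noise, and so it says little about any given location in a long signal. In this work we prove a local version of their theorem under the same sparsity condition. For a projection with patch-wise constraints, the error in every stripe is bounded by the largest noise energy in a patch, with the same dependence on the coherence as in the global bound. No factor involving the signal length, the depth or the number of non-zeros is added, and the result is optimal up to an absolute constant. It rests on a local lower isometry bound conjectured by those authors. We prove this bound, and find its exact order under both the coherence and the Stripe-RIP assumptions. Finally, we show that cancellations between atoms can make the plain Euclidean projection locally unstable. Once they are excluded, the influence of the noise decays exponentially with distance.
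\end{abstract}

\section{Introduction}

Sparse models explain a signal by a small number of atoms taken from a dictionary, and much of their appeal lies in the guarantees that come with them \cite{BDE}. For long signals the natural dictionaries are convolutional, and the natural assumptions are local. The work in \cite{PSE} showed that uniqueness and stability then depend on how many atoms are active near each location, whatever their total number. This model was cascaded in \cite{PRE}, where the resulting Multi-Layer Convolutional Sparse Coding (ML-CSC) model was used to interpret the forward pass of a convolutional network as a pursuit.

The error bounds of \cite{PRE} accumulate over the layers. Sulam, Papyan, Romano and Elad \cite{SPRE} avoided this by projecting the measurements onto the whole model, and their stability theorem \cite[Thm.~4]{SPRE} bounds each layer through the coherence of a single effective dictionary. Later work obtained better uniqueness conditions and oracle estimates from the zeros of the intermediate layers \cite{ASE}, developed convex multi-layer algorithms \cite{SABE}, treated adversarial noise in classification \cite{RASE}, and extended the global stability bounds to general dictionaries \cite{LFZ}.

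The assumptions of the projection theorem are local, but its conclusion is global: it allows the noise of the entire signal to collect in one coefficient. The local bounds that we are aware of concern thresholding and Basis Pursuit \cite{PSE,PRE,SPRE,RASE}. They require sparser codes, they lose the square root of the sparsity, and in the multi-layer case they grow exponentially with depth. What is missing is a lower bound on the local energy of a signal in terms of that of its code. The upper bound is \cite[Lemma~2]{SPRE}, and the lower bound was left there as a conjecture. We therefore address three questions:
\begin{enumerate}
\item Does the projection theorem have a local counterpart, under the same assumptions and with the same dependence on the coherence?
\item Is the conjectured local lower bound true, and with what constant?
\item When is the Euclidean projection itself locally stable?
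\end{enumerate}

Several bodies of work bear on these questions. Inverses of banded matrices decay exponentially \cite{DMS}, and for localized matrices stability in $\ell_2$ implies stability in $\ell_\infty$, with a polynomial loss in the condition number \cite{Tessera,ShinSun}. A qualitative form of the conjecture can be deduced from this theory, and our Lemma~\ref{lem:weight} is an instance of its commutator method, which goes back to \cite{Sjostrand}. Our main finding is that under the coherence assumption this loss disappears. The proof borrows De Giorgi's level-set truncations (see \cite{Giusti}) and the use of step functions to find sparse cuts \cite{KLLOT}. Decay of sensitivity is also known for convex network problems \cite{RT} and for regular solutions of smooth programs \cite{SAZ}. A projection onto a sparse model is discontinuous, so we use a cut-and-paste comparison instead, modeled on Caccioppoli's inequality \cite{Giusti}.

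Section~\ref{sec:back} reviews the model and the known bounds. Section~\ref{sec:local} answers the first two questions and Section~\ref{sec:euclid} the third. We conclude in Section~\ref{sec:conc}. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Convolutional Sparse Coding}

Signals and codes have positions $t\in\mathbb Z_N$, with finitely many channels at each position. We write $\x(t)$ for the entries at position $t$, and $\x_A$ for the restriction to a set $A$ of positions. A convolutional dictionary $\D$ consists of all shifts of some unit-norm filters of length $n$, where $N\ge 2n-1$. The \emph{patch} and the \emph{stripe} at $t$ are
\[
P_t=\{t,\dots,t+n-1\},\qquad S_t=\{t-n+1,\dots,t+n-1\}.
\]
Atom $\d_j$ has a position $p_j$ and is supported in $P_{p_j}$. Hence $(\D\u)_{P_t}$ depends only on $\u_{S_t}$. The local measures of \cite{PSE,PRE} are
\[
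\|\u\|^s_{0,\infty}=\max_t\|\u_{S_t}\|_0,\qquad
\|\u\|_{s}=\max_t\|\u_{S_t}\|_2,\qquad
\|\x\|_{p}=\max_t\|\x_{P_t}\|_2 ,
\]
where the last two abbreviate the stripe and patch norms $\|\cdot\|^s_{2,\infty}$ and $\|\cdot\|^p_{2,\infty}$.

The mutual coherence is $\mu(\D)=\max_{j\ne l}|\d_j^T\d_l|$. The Stripe-RIP constant $\delta_k$ is the least number for which
\begin{equation}\label{eq:srip}
(1-\delta_k)\|\u\|_2^2\le\|\D\u\|_2^2\le(1+\delta_k)\|\u\|_2^2
\quad\text{whenever }\|\u\|^s_{0,\infty}\le k .
\end{equation}
Gershgorin's theorem gives $\delta_k\le(k-1)\mu(\D)$ \cite{PSE}. Applying \eqref{eq:srip} to $\u_{S_t}$ gives the upper bound of \cite[Lemma~2]{SPRE},
\begin{equation}\label{eq:upper}
\|\D\u\|_p^2\le(1+\delta_k)\|\u\|_s^2 .
\end{equation}

\subsection{Multi-Layer CSC}

Let $\D_1,\dots,\D_L$ be convolutional dictionaries, where $\D_i$ has $m_i$ filters of length $n_i$. The effective dictionary $\D^{(i)}=\D_1\cdots\D_i$ is convolutional, with filters of length $n_i^{\rm eff}=n_1+\dots+n_i-(i-1)$ \cite[Lemma~1]{SPRE}. We take its atoms to have unit norm, which amounts to rescaling channels. At layer $i$ we use the patches and stripes of $\D^{(i)}$, and denote the corresponding norms by $\|\cdot\|_{p,i}$ and $\|\cdot\|_{s,i}$.\footnote{These conventions are implicit in \cite[Thm.~4]{SPRE}, whose proof applies \eqref{eq:srip} to $\D^{(i)}$. If the model is defined through the shorter stripes of $\D_i$, our bounds hold with $\lambda_i$ replaced by a bound on the number of non-zeros that the model allows in a stripe of $\D^{(i)}$.}

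\begin{defn}[ML-CSC model \cite{PRE,SPRE}]
Given positive integers $\lambda_1,\dots,\lambda_L$, the model $\M$ is the set of signals $\x=\gama_0$ for which
\[
\gama_{i-1}=\D_i\gama_i,\qquad \|\gama_i\|^s_{0,\infty}\le\lambda_i,\qquad 1\le i\le L .
\]
\end{defn}

Throughout the paper we assume the sparsity condition of \cite[Thm.~4]{SPRE}, namely $\lambda_i<\frac12\big(1+1/\mu(\D^{(i)})\big)$. Equivalently,
\begin{equation}\label{eq:margin}
a_i:=1-(2\lambda_i-1)\,\mu(\D^{(i)})>0,\qquad 1\le i\le L .
\end{equation}
By \eqref{eq:srip}, a signal in $\M$ then determines its representations.

\subsection{Known guarantees in the presence of noise}

Let $\y=\x+\v$ with $\x\in\M$. The projection problem $\PM$ asks for the signal $\hat\x\in\M$ closest to $\y$ in the Euclidean norm. If $\|\v\|_2\le\mathcal E_0$, then \cite[Thm.~4]{SPRE} states that its representations obey
\begin{equation}\label{eq:old}
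\|\gama_i-\hat\gama_i\|_2^2\le\frac{4\mathcal E_0^2}{a_i}.
\end{equation}
If the noise has norm about $\epsilon$ in every patch of length $n$, then $\mathcal E_0^2\approx\epsilon^2N/n$. What \eqref{eq:old} says about a given stripe thus deteriorates linearly with $N$.

A local bound is given in \cite[Thm.~6]{SPRE} for Basis Pursuit on the deepest layer. For the $\ell_2$ error in a patch of $\gama_i$, it reads
\begin{equation}\label{eq:oldlocal}
\frac{15}{2}\,\epsilon\,\sqrt{\|\gama_L\|^p_{0,\infty}}\ \prod_{j=i+1}^L\sqrt{\frac{3c_j}{2}},
\end{equation}
where $\|\gama_L\|^p_{0,\infty}$ counts non-zeros per patch and the $c_j\ge1$ depend on the filter lengths. Among its assumptions are the stronger condition $\lambda_L\le\frac13\big(1+1/\mu(\D^{(L)})\big)$ and the Non Vanishing Support (N.V.S.) property. The latter says that no entry of $\D_i\gama_i$ vanishes through a cancellation between atoms.

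\section{A Locally Constrained Projection}\label{sec:local}

When the noise is small in every patch, it is natural to ask the same of the residual.

\begin{defn}[Locally constrained projection]
For $\epsilon_1,\dots,\epsilon_L\in[0,\infty]$,
\[
(\PL):\qquad \min_{\x'\in\M}\ \|\y-\x'\|_2\quad\text{s.t.}\quad\|\y-\x'\|_{p,i}\le\epsilon_i,\quad 1\le i\le L .
\]
\end{defn}
\noindent When all $\epsilon_i=\infty$, this is the problem $\PM$.

\subsection{Stability of the projection $\PL$}

How far from the truth can a single stripe of the solution be? Our main result gives the answer.

\begin{thm}[Local stability of the projection]\label{thm:main}
Assume \eqref{eq:margin}. Let $\y=\x+\v$, where $\x\in\M$, $\|\v\|_2\le\mathcal E_0$, and $\|\v\|_{p,i}\le\epsilon_i$ for all $i$. Then every solution of $\PL$ satisfies \eqref{eq:old} and, at every layer,
\begin{equation}\label{eq:main}
\|\gama_i-\hat\gama_i\|_{s,i}^2\le\frac{C\,\epsilon_i^2}{1-(2\lambda_i-1)\,\mu(\D^{(i)})},
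\end{equation}
where $C$ is an absolute constant.

Conversely, for all $L,\lambda\ge1$ and $a\in(0,1]$, there is a model with all $\lambda_i=\lambda$ and all $a_i=a$ in which no estimator can guarantee \eqref{eq:main} with $C<1$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Some remarks are in order.
\begin{enumerate}
\item The theorem contains \eqref{eq:old} as the case $\epsilon_i=\infty$, and puts no new condition on the dictionaries or the codes. In particular, it does not need the N.V.S. property. For evenly spread noise, it improves the bound on each stripe by a factor of order $N/n_i^{\rm eff}$.
\item Compared with \eqref{eq:oldlocal}, the square root of the sparsity and the product over layers are gone, and the threshold $\frac13$ is raised to $\frac12$. On the other hand, \eqref{eq:oldlocal} concerns an efficient algorithm, whereas $\PL$, like $\PM$, is a combinatorial problem.
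\item The proof shows that $\|\gama_i-\hat\gama_i\|_{s,i}^2\le C\|\x-\hat\x\|_{p,i}^2/(4a_i)$ for \emph{any} two signals in $\M$. It therefore applies to every pursuit that returns a model signal. If the noise level is unknown, minimizing $\|\y-\x'\|_{p,L}$ over $\M$ gives \eqref{eq:main} with $\|\v\|_{p,L}$ in place of $\epsilon_i$.
\item Our value of $C$ is very large, and we have not optimized it. Lemma~\ref{lem:srip} below gives the explicit alternative $200\,\epsilon_i^2/a_i^{3/2}$.
\item For images, and more generally for positions in $\mathbb Z_N^d$ with cubic patches and stripes, \eqref{eq:main} holds with $C_d\log(2/a_i)$ in place of $C$.
\end{enumerate}

\subsection{The local lower isometry}

Theorem~\ref{thm:main} relies on a converse to \eqref{eq:upper}, and most of the work lies in proving it.

\begin{lemma}[Local lower isometry under coherence]\label{lem:coh}
Let $k\ge2$ and $a=1-(k-1)\mu(\D)>0$. There is an absolute constant $C'$ such that
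\[
a\,\|\u\|_s^2\le C'\,\|\D\u\|_p^2\qquad\text{whenever }\|\u\|^s_{0,\infty}\le k .
\]
On $\mathbb Z_N^d$ the same holds with $C'_d\log(2/a)$ in place of $C'$, where $C'_d$ depends only on $d$.
\end{lemma}

The point is the first power of $a$. The classical bound $\|\G^{-1}\|_{\infty\to\infty}\le1/a$ for a diagonally dominant Gram matrix \cite{Varah} leads to $a^2$, and the commutator method leads to $a^{3/2}$. To do better, we study the graph of overlapping atoms on the region where the code is close to its maximum. If $\D\u$ is locally small, this graph has a sparse cut. The $\ell_{0,\infty}$ constraint forces the cut to recur every $k$ atoms, unless many atoms have fewer than $k-1$ neighbors. In both cases we can build a test vector that correlates with $\D\u$. The details are in Appendices~\ref{app:coh} and \ref{app:images}.

The conjecture in \cite{SPRE} accompanies a statement about the Stripe-RIP. Can $a$ be replaced by $1-\delta_k$? It cannot, and the next lemma, proved in Appendix~\ref{app:srip}, identifies the correct power.

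\begin{lemma}[Local lower isometry under the Stripe-RIP]\label{lem:srip}
If $\delta_k<1$, then
\[
\|\D\u\|_p^2\ge\tfrac1{50}(1-\delta_k)^{3/2}\|\u\|_s^2\qquad\text{whenever }\|\u\|^s_{0,\infty}\le k .
\]
There are dictionaries with $\delta_3<1$ arbitrarily close to $1$, and codes $\u\ne0$ with $\|\u\|^s_{0,\infty}\le3$, for which $\|\D\u\|_p^2\le16(1-\delta_3)^{3/2}\|\u\|_s^2$.
\end{lemma}

This example, like the others in this paper, uses multi-channel signals, as do the inner layers of the model.

\section{Locality of the Euclidean Projection}\label{sec:euclid}

We now ask whether the patch constraints can be dropped. In this section $n=n_L^{\rm eff}$ and $a_*=\min_ia_i$.

\subsection{The role of cancellations}

It was observed in \cite{ASE} that the zeros of the intermediate representations impose linear equations on $\gama_L$. Such equations can tie distant coefficients together, with the following effect (Appendix~\ref{app:cancel}).

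\begin{prop}[Local instability of $\PM$]\label{prop:cancel}
For every $N\ge3$ there are a model with $L=2$, $n=2$, $(\lambda_1,\lambda_2)=(1,3)$ and $a_*\ge\frac12$, a signal $\x\in\M$, and noise with $\|\v\|_{p,2}^2\le2$, such that the solution of $\PM$ has $\|\gama_2-\hat\gama_2\|_{s,2}^2\ge N/16$.
\end{prop}

For $\PM$ itself, then, the factor $N$ that \eqref{eq:old} allows in a single stripe does occur. This is why Theorem~\ref{thm:main} adds constraints. Another remedy is to leave out the signals that rely on cancellations.

\begin{defn}[Cancellation-free model]
A set $\T$ of atoms of $\D^{(L)}$ is \emph{admissible} if every $\gama_L$ supported in $\T$ satisfies the sparsity constraints of all $L$ layers. The set $\M^\circ\subseteq\M$ consists of the signals whose deepest code has admissible support.
\end{defn}

Every model signal with the N.V.S. property lies in $\M^\circ$, because changing the non-zero values of its deepest code cannot enlarge any intermediate support. Moreover, $\M^\circ=\M$ when $L=1$, and whenever the last sparsity constraint implies the others. The sparse dictionaries of \cite[Lemma~3]{SPRE} are designed to ensure the latter.

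\subsection{Stability in weighted norms}

Call a weight $w:\mathbb Z_N\to(0,\infty)$ \emph{$\theta$-slow} if $w(t)\le e^{\theta\dist(t,t')/n}w(t')$ for all $t,t'$, and put $\|\x\|_w^2=\sum_tw(t)\|\x(t)\|_2^2$. The projection onto $\M^\circ$ uses no weight and no noise level, yet it is stable in all these norms at once.

\begin{thm}[Weighted stability of the Euclidean projection]\label{thm:weight}
Assume \eqref{eq:margin}. Let $\y=\x+\v$ with $\x\in\M^\circ$, and let $\hat\x$ minimize $\|\y-\x'\|_2$ over $\M^\circ$. For every $0\le\theta\le a_*/100$, every $\theta$-slow weight $w$ and every layer $i$,
\begin{equation}\label{eq:weight}
\|\gama_i-\hat\gama_i\|_w^2\le\frac{1}{1-50\,\theta/a_*}\cdot\frac{4\,\|\v\|_w^2}{a_i}.
\end{equation}
\end{thm}

For $w\equiv1$ and $\theta=0$ this is \eqref{eq:old}, with the same constant. An exponential weight gives a bound at each location.

\begin{cor}[Decay of the influence of noise]\label{cor:decay}
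In the setting of Theorem~\ref{thm:weight}, let $S$ be any window of $2n-1$ positions. Then
\[
\|(\gama_i-\hat\gama_i)_S\|_2^2\le\frac8{a_i}\sum_t\exp\Big(-\frac{a_*\dist(t,S)}{100\,n}\Big)\|\v(t)\|_2^2\le\frac{1632}{a_ia_*}\|\v\|_{p,L}^2 .
\]
If $\v$ is white Gaussian noise of variance $\sigma^2$, then, with an absolute constant $C''$,
\[
\mathbb E\|(\gama_i-\hat\gama_i)_S\|_2^2\le\frac{C''}{a_ia_*}\,\sigma^2\lambda_L\log(3nm_L).
\]
\end{cor}

Both statements are proved in Appendix~\ref{app:weight}. In the Gaussian bound, every layer pays only for the $\lambda_L$ degrees of freedom per stripe of the deepest code, even when $\lambda_i$ is much larger.

\section{Conclusion}\label{sec:conc}

We have shown that the stability theorem for the ML-CSC projection holds stripe by stripe, under its original sparsity condition and with the optimal dependence on the coherence, once the residual is constrained patch by patch. We have also proved the conjectured local lower isometry with sharp exponents. The plain Euclidean projection is locally stable on the cancellation-free model, and can be unstable on the full one.

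Some questions are left open. We do not know whether the logarithm in Lemma~\ref{lem:coh} is needed for images, or whether the extra factor $1/a_*$ in Corollary~\ref{cor:decay} can be removed. We also give no efficient algorithm that returns a model signal satisfying \eqref{eq:main}.

\appendix

\subsection{Local lower isometry under coherence}\label{app:coh}

\begin{proof}[Proof of Lemma~\ref{lem:coh} on $\mathbb Z_N$]
We write $A\lesssim B$ when $A$ is at most an absolute constant times $B$.

\medskip\noindent\emph{Step 1: Reductions.}
Choose $\mu\ge\mu(\D)$ with $1-(k-1)\mu=\min(a,\frac12)$, and from now on call this number $a$. This costs a factor of at most $2$, and gives
\[
\frac1{2k}\le\mu\le\frac1{k-1}\le\frac2k .
\]
We may replace $\mathbb Z_N$ by $\mathbb Z$ and take $\u$ finitely supported. Indeed, since $N\ge2n-1$, the shifts of the filters on $\mathbb Z$ have the same coherence. Extend $\u$ periodically and multiply it by $(1-|t|/\ell)_+$. As $\ell\to\infty$, both local norms tend to their original values.

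Let $\T$ be the support of $\u$, let $\G=\D_\T^T\D_\T$, and regard codes as vectors indexed by $\T$. By \eqref{eq:srip}, $\|\D_\T\|_2\le\sqrt2$. Put $\z=\G\u=\D_\T^T(\D\u)$ and $\u'=\u-\z$. The atoms of one stripe are covered by three patches, so $\|\z\|_s\le\sqrt6\,\|\D\u\|_p$. The entries of $\G\u'=(\mathbf I-\G)\z$ are at most $\mu\sqrt{k-1}\,\|\z\|_s$ in absolute value. With $\epsilon=5\|\D\u\|_p$ and $\tau=\epsilon/\sqrt k$, and using \eqref{eq:upper}, we obtain
\[
\|\D\u'\|_p\le\epsilon,\qquad\|\G\u'\|_\infty\le\tau,\qquad\|\u\|_s\le\epsilon+\sqrt k\,\|\u'\|_\infty .
\]
If $\u'=0$ we are done. Otherwise, scale so that $\|\u'\|_\infty=3$, and change the signs of individual atoms so that $\u'\ge0$. It now suffices to prove
\begin{equation}\label{eq:goal}
ak\lesssim\epsilon^2 .
\end{equation}
Fix $\beta=2^{-14}$ and $\eta=\beta/320$. We may assume $\tau\le\eta/32$, since otherwise \eqref{eq:goal} holds.

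\medskip\noindent\emph{Step 2: The overlap graph.}
For distinct $j,l\in\T$, write $j\sim l$ if $|p_j-p_l|<n$. The neighborhood $\N_j=\{j\}\cup\{l:l\sim j\}$ has at most $k$ elements. Let $\H$ have ones on the diagonal, $-\mu$ on the edges, and zeros elsewhere. Then $\G\ge\H$ entrywise, and
\[
\psi^T\H\psi'=\sum_j\kappa_j\psi_j\psi'_j+\Q(\psi,\psi'),
\]
where
\[
\kappa_j=a+\mu(k-|\N_j|),\qquad
\Q(\psi,\psi')=\mu\sum_{\text{edges }\{j,l\}}(\psi_j-\psi_l)(\psi'_j-\psi'_l).
\]
We abbreviate $\Q(\psi)=\Q(\psi,\psi)$ and $\kappa(K)=\sum_{j\in K}\kappa_j$. Note that
\begin{equation}\label{eq:max}
(\H\psi')_j\ge0\quad\text{if }\psi'_j\ge0\text{ and }\psi'_j\ge\psi'_l\text{ for all }l\sim j .
\end{equation}

Put $f=(\u'-2)_+$, so that $0\le f\le1$ and $f_{j_0}=1$ for some $j_0$. By \eqref{eq:max}, $\H(\u'-f)=\H\min(\u',2)\ge0$ on the support of $f$. Off this support, $\H f\le0$. Since $\H\u'\le\G\u'\le\tau$, it follows that
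\begin{equation}\label{eq:sub}
\H f\le\tau\quad\text{entrywise}.
\end{equation}
Next, let $0\le\psi\le f$, and suppose that the atoms in the support of $\psi$ are covered by $m$ patches. Then
\[
\psi^T\G\u'\le\|\D\psi\|_2\,\epsilon\sqrt m\le\tfrac12\psi^T\G\psi+\tfrac12\epsilon^2m .
\]
Split $\u'$ into the non-negative parts $\psi$, $f-\psi$ and $\u'-f$. Using $\G\ge\H$ and $\psi^T\H(\u'-f)\ge0$, we get
\begin{equation}\label{eq:test}
\tfrac12\psi^T\H\psi+\psi^T\H(f-\psi)\le\tfrac12\epsilon^2m .
\end{equation}
Both \eqref{eq:sub} and \eqref{eq:test} remain true if vertices with $f_j=0$ are deleted, and $\N_j$, $\H$, $\kappa$ and $\Q$ are redefined on the remaining graph.

\medskip\noindent\emph{Step 3: Blocks and cores.}
Order the vertices by position, breaking ties arbitrarily. If $f_j>0$, then $2<u'_j\le3\mu(|\N_j|-1)+\tau$, so $j$ has at least $(k-1)/2$ neighbors. Those on one side of $j$ form a clique with $j$. Hence $j$ lies in a clique of size at least $k/4$. Delete all vertices that lie in no such clique, and number the others $1,\dots,M$ in order. We shall use repeatedly that
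\begin{equation}\label{eq:interval}
j<l\text{ and }j\sim l\quad\Longrightarrow\quad\{j,\dots,l\}\text{ is a clique}.
\end{equation}
In particular, each $\N_j$ is an interval, and the ends of an edge differ by at most $k-1$.

Let $q=\lceil k/8\rceil$, so that $\mu q\ge1/16$. Call an interval $\{rq+1,\dots,rq+q\}$ of vertices, with $r$ an integer, a \emph{core} if it is a clique. Every vertex lies in a clique of at least $\lceil k/4\rceil\ge2q-1$ consecutive vertices, so every $\N_j$ contains a core. If $j$ is in no core, then $\N_j$ contains the nearest core on its left or the nearest on its right. Attach $j$ to the left one if $\N_j$ contains it, and to the right one otherwise. By \eqref{eq:interval}, the vertices attached to the left form an initial segment of each gap between cores.

This partitions the vertices into intervals, called \emph{blocks}. Each block contains one core, and this core lies in $\N_j$ for every $j$ in the block. We call it the core of $j$. A block has at least $q$ vertices. It lies in the neighborhood of any of its core vertices, so its atoms are covered by three patches.

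\medskip\noindent\emph{Step 4: The region where $f$ is close to $1$.}
With $g=1-f$, inequality \eqref{eq:sub} becomes
\begin{equation}\label{eq:g}
\kappa_j+\mu\sum_{l\sim j}g_l\le g_j+\tau .
\end{equation}
Let $U$ be the connected component of $j_0$ in the subgraph $\{g<\eta\}$. Let $J$ be the union of the blocks that meet $[\min U,\max U]$, and let $V$ be their number.

For $j\in U$, \eqref{eq:g} gives $\sum_{l\in\N_j}g_l\le5\eta k$. A vertex $i\in[\min U,\max U]$ either belongs to $U$ or lies between two adjacent vertices $j,l\in U$. In the second case $\N_i\subseteq\N_j\cup\N_l$, by \eqref{eq:interval}. So the sum of $g$ over $\N_i$ is at most $10\eta k$, and
\begin{equation}\label{eq:core}
\text{the mean of $g$ on every core in $J$ is at most }80\eta=\beta/4 .
\end{equation}

Put $\phi=(\eta-g)1_U$. The vector $f-\phi$ equals $1-\eta$ on $U$, and is no larger on the neighbors of $U$. Thus \eqref{eq:max} and \eqref{eq:test} give
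\begin{equation}\label{eq:phi}
a\|\phi\|_2^2+\Q(\phi)\le\phi^T\H\phi\le3\epsilon^2V .
\end{equation}
On the core of $j_0$ we have $\phi\ge\eta-g$. By \eqref{eq:g} at $j_0$, the mean of $g$ there is at most $\tau/(\mu q)\le\eta/2$. The mean of $\phi$ on this core is therefore at least $\eta/2$, and \eqref{eq:phi} yields $ak\lesssim\epsilon^2V$. This proves \eqref{eq:goal} if $V<48$. From now on $V\ge48$.

\medskip\noindent\emph{Step 5: A sparse cut.}
Let $c(s)$ be the number of edges that cross $s$, that is, edges $\{j,l\}$ with $j\le s<l$. We claim that some block of $J$ ends at a vertex $s_0$ with
\begin{equation}\label{eq:cut}
\mu\,c(s_0)\lesssim\epsilon^2V^2 .
\end{equation}
If $M\in J$, take $s_0=M$. Otherwise, let $F_j$ be the mean of $\phi$ on the core of $j$, so that $F$ is constant on blocks. By Jensen's inequality, $q(\phi_j-F_j)^2\le\sum_{l\sim j}(\phi_j-\phi_l)^2$. Hence
\[
\Q(\phi-F)\le2\mu k\|\phi-F\|_2^2\le32\,\Q(\phi),
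\]
and $\Q(F)\lesssim\epsilon^2V$ by \eqref{eq:phi}.

Suppose that $s$ separates two consecutive blocks. Write the edges crossing $s$ as $\{s+1-i,\,s+i'\}$, with $1\le i,i'\le8q$. By \eqref{eq:interval}, the set of these pairs $(i,i')$ is closed under decreasing either coordinate. Among the $64$ squares of side $q$ that tile $[1,8q]^2$, the square $[1,q]^2$ thus contains the most pairs. So at least $c(s)/64$ edges join the two blocks.

Now $F$ is at least $\eta/2$ on the block of $j_0$, and vanishes on the block that follows $J$. There are at most $V$ block boundaries in between, so the squared jumps of $F$ at these boundaries sum to at least $\eta^2/(4V)$. Let $s_0$ be the one with the least $c$. Then $\mu\,c(s_0)\eta^2/(256V)\le\Q(F)$, which proves \eqref{eq:cut}.

\medskip\noindent\emph{Step 6: The cut recurs every $k$ vertices.}
At least $qV/2\ge kV/16$ vertices of $J$ lie on one side of this cut. Reversing the order if necessary, we assume that this is the right side. Put
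\[
R=\lfloor V/48\rfloor,\qquad I=\{s_0+1,\dots,s_0+3Rk\}\subseteq J,\qquad c_r=c(s_0+rk),
\]
and note that $V\le96R$. Let $K$ be the set of vertices of $I$ with no neighbor to the right of $I$. Then $|K|\ge(3R-1)k$, so $\kappa(K)\ge akR$. Since $s_0$ is a block boundary, the core of every $l\in K$ lies in $I$. We claim that
\begin{equation}\label{eq:shift}
\mu c_r\le\mu c_0+\kappa(K),\qquad0\le r\le3R .
\end{equation}
Let $s=s_0+rk$ with $0\le r<3R$, and write an edge crossing $s+k$ as $\{j+k,\,l+k\}$. Then $j\le s<l<j+k\le s+k$. If $l$ were adjacent to $j+k$, the interval $\N_{j+k}$ would contain both $l$ and $l+k$, and so would have more than $k$ elements. Hence $\N_l$ lies to the left of $j+k$, and $l\in K$.

There are now two possibilities. Either $\{j,l\}$ is an edge, in which case it crosses $s$, or $\N_l\subseteq\{j+1,\dots,j+k-1\}$. For a given $l$, the latter holds for exactly $k-|\N_l|\le\kappa_l/\mu$ integers $j$. Therefore
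\[
\mu\,c(s+k)\le\mu\,c(s)+\kappa\big(K\cap(s,s+k]\big),
\]
and summing gives \eqref{eq:shift}.

\medskip\noindent\emph{Step 7: A test vector.}
Let $\chi$ take values in $[0,1]$ and vanish outside $I$. Let $K'$ be a set of vertices $l$ such that $\chi=1$ at $l$ and on the core of $l$. We claim that
\begin{equation}\label{eq:hardy}
4\beta^2\kappa(K')\le\tfrac32\epsilon^2V+\beta^2\Q(\chi).
\end{equation}
Put $\psi=(\beta\chi-g)_+$ and $\bar\psi=(g-\beta\chi)_+$. These vectors have disjoint supports, $0\le\psi\le f$, and $f-\psi=1-\beta\chi-\bar\psi$. Thus
\[
\psi^T\H(f-\psi)=\sum_l\kappa_l\psi_l(1-\beta\chi_l)-\beta\Q(\psi,\chi)+\mu\sum_l\bar\psi_l\sum_{j\sim l}\psi_j .
\]
Insert this in \eqref{eq:test} with $m=3V$. Since $\psi^T\H\psi\ge\Q(\psi)$ and $\beta\Q(\psi,\chi)\le\frac14\Q(\psi)+\beta^2\Q(\chi)$, we obtain
\[
\sum_l\Big[\tfrac12\kappa_l\psi_l+\mu\bar\psi_l\sum_{j\sim l}\psi_j+\frac\mu8\sum_{j\sim l}(\psi_j-\psi_l)^2\Big]\le\tfrac32\epsilon^2V+\beta^2\Q(\chi).
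\]
All terms on the left are non-negative. Fix $l\in K'$. By \eqref{eq:core}, the mean of $\psi$ on the core of $l$ is at least $3\beta/4$.
\begin{itemize}
\item If $g_l\le\beta/2$, the first term in the bracket is at least $\beta\kappa_l/4$.
\item If $g_l>\beta/2$, then $\psi_l\le\beta/2$. By Jensen's inequality, the third term is at least $\frac{\mu q}{8}(\beta/4)^2\ge2^{-11}\beta^2$. The second term is at least $\frac3{64}\beta(g_l-\beta)_+$, because $\psi_l=0$ when $\bar\psi_l>0$. These two terms add up to at least $2^{-11}\beta g_l$. Also, \eqref{eq:g} gives $\kappa_l\le g_l+\tau\le2g_l$.
\end{itemize}
In both cases the bracket is at least $2^{-12}\beta\kappa_l=4\beta^2\kappa_l$. This proves \eqref{eq:hardy}.

\medskip\noindent\emph{Step 8: Conclusion.}
Suppose first that $\kappa(K)\ge\mu c_0$. Take $\chi=1_I$ and $K'=K$. By \eqref{eq:shift}, $\Q(\chi)\le\mu(c_0+c_{3R})\le3\kappa(K)$. Then \eqref{eq:hardy} gives $\beta^2akR\le\beta^2\kappa(K)\le\frac32\epsilon^2V$.

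Suppose instead that $\kappa(K)<\mu c_0$, so that $c_r\le2c_0$ for $0\le r\le 3R$. Divide $I$ into $3R$ consecutive runs of $k$ vertices, and let $\chi=\min(r,\,3R+1-r,\,R)/R$ on the $r$th run. This function jumps by $1/R$ at $2R$ of the cuts $s_0+rk$, and no edge crosses two of them. By \eqref{eq:cut},
\[
\Q(\chi)\le4\mu c_0/R\lesssim\epsilon^2V .
\]
As $\chi=1$ on runs $R,\dots,2R+1$, we may take for $K'$ the union of runs $R+1,\dots,2R$. Then \eqref{eq:hardy} gives $akR\le\kappa(K')\lesssim\epsilon^2V$.

In both cases \eqref{eq:goal} follows from $V\le96R$.
\end{proof}

\subsection{Images and higher dimensions}\label{app:images}

\begin{proof}[Proof of Lemma~\ref{lem:coh} on $\mathbb Z_N^d$]
Distances are now taken in the maximum norm, and constants may depend on $d$. Steps 1 and 2 apply with $3^d$ patches per stripe and $\epsilon=3^{1+d/2}\|\D\u\|_p$. So \eqref{eq:sub} and \eqref{eq:test} hold, we may assume $\tau\le1/8$, and we must show that $ak\lesssim\epsilon^2\log(2/a)$. Note that $\epsilon>0$, by \eqref{eq:srip}.

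For $t\ge\frac12$, put
\[
\zeta^t_j=t+\frac{a\,|p_j-p_{j_0}|}{4n},\qquad\psi^t=(f-\zeta^t)_+ .
\]
Along an edge, $\zeta^t$ changes by at most $a/4$, so $\H\zeta^t\ge a/2-a/4=a/4$. On the support of $\psi^t$ we then have $\H(f-\psi^t)=\H\min(f,\zeta^t)\ge a/4$. Let $m(t)$ be the least number of patches that cover the atoms of $\psi^t$. Inequalities \eqref{eq:sub} and \eqref{eq:test} give
\[
\H\psi^t\le\tau,\qquad a\|\psi^t\|_1\le2\epsilon^2m(t).
\]

Set $h=\max\big(2\tau,\ 16\cdot5^d\epsilon^2/(ak)\big)$. If $\psi^{t+h}_j>0$, then $\psi^t_j>h$, and so $\sum_{l\sim j}\psi^t_l\ge(h-\tau)/\mu\ge kh/4$. Take a maximal family of such vertices $j$ with mutual distances at least $2n$. Their neighborhoods are disjoint, so the family has at most $4\|\psi^t\|_1/(kh)$ members. By maximality, $m(t+h)$ is at most $5^d$ times this number. Therefore
\[
\|\psi^{t+h}\|_1\le\frac{8\cdot5^d\epsilon^2}{akh}\|\psi^t\|_1\le\tfrac12\|\psi^t\|_1 .
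\]

The support of $\psi^{1/2}$ lies within distance $2n/a$ of $p_{j_0}$, so $\|\psi^{1/2}\|_1\lesssim ka^{-d}$. On the other hand, $\psi^{3/4}_{j_0}=\frac14$ implies $\|\psi^{3/4}\|_1\ge(\frac14-\tau)/\mu\ge k/16$. Hence $2^{\lfloor1/(4h)\rfloor}\lesssim a^{-d}$, and $1/h\lesssim\log(2/a)$. If $h=2\tau$, this gives $ak\lesssim\epsilon^2a\log^2(2/a)\lesssim\epsilon^2$. Otherwise it gives $ak\lesssim\epsilon^2\log(2/a)$.
\end{proof}

\subsection{Stability of the $\PL$ problem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The model is a finite union of subspaces and $\x$ is feasible, so a solution $\hat\x$ exists. It satisfies $\|\y-\hat\x\|_2\le\mathcal E_0$. By the triangle inequality, $\|\x-\hat\x\|_2\le2\mathcal E_0$ and $\|\x-\hat\x\|_{p,i}\le2\epsilon_i$. Moreover,
\[
\x-\hat\x=\D^{(i)}(\gama_i-\hat\gama_i),\qquad\|\gama_i-\hat\gama_i\|^s_{0,\infty}\le2\lambda_i .
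\]
Now \eqref{eq:srip} gives \eqref{eq:old}, as in \cite{SPRE}. Lemma~\ref{lem:coh} with $k=2\lambda_i$ gives \eqref{eq:main}, with $C=4C'$.

For the converse we use the usual two-point argument. Let $\D_1$ have $2\lambda$ filters of length one on $2\lambda$ channels, with pairwise inner products $-(1-a)/(2\lambda-1)$. Their Gram matrix is positive definite, with eigenvalue $a$ on the all-ones vector. Let $\D_i=\mathbf I$ for $i\ge2$. At one position, let $\gama$ equal $h$ on the first $\lambda$ filters and let $\gama'$ equal $-h$ on the others. All remaining entries are zero. Given $\epsilon>0$, choose $h$ so that $\|\D_1(\gama-\gama')\|_2=2\epsilon$. Then $\|\gama-\gama'\|_s=2\epsilon/\sqrt a$. The midpoint of the two signals is within $\epsilon$ of both, and any estimate computed from it is at distance at least $\epsilon/\sqrt a$ from one of the two codes.
\end{proof}

\subsection{Local lower isometry under the Stripe-RIP}\label{app:srip}

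\begin{lemma}[Weighted lower bound]\label{lem:weight}
Let the atoms of $\D$ have length at most $n$. Suppose that $a\|\u\|_2^2\le\|\D\u\|_2^2\le2\|\u\|_2^2$ for all $\u$ supported in a set $\T$. If $w$ is $\theta$-slow with $\theta\le\frac14$, then all such $\u$ satisfy
\[
\|\D\u\|_w\ge(\sqrt a-3\theta)\|\u\|_w .
\]
\end{lemma}

\begin{proof}
Let $\omega=\sqrt w$ act by multiplication at each position, and put $\z=\omega\D\u-\D(\omega\u)$. Fix $t$ and let $h=\omega-\omega(t)$. On $P_t$ we have $\z=h\D\u_{S_t}-\D(h\u_{S_t})$. On $S_t$ we have $|h|\le(e^{\theta/2}-1)\omega(t)$ and $\omega(t)\le e^{\theta/2}\omega$. Hence
\[
\|\z_{P_t}\|_2\le2\sqrt2\,(e^\theta-e^{\theta/2})\,\|(\omega\u)_{S_t}\|_2 .
\]
Square and sum over $t$. Each position lies in $n$ patches and $2n-1$ stripes, so $\|\z\|_2\le4(e^\theta-e^{\theta/2})\|\u\|_w\le3\theta\|\u\|_w$. The claim follows from $\|\D(\omega\u)\|_2\ge\sqrt a\,\|\u\|_w$.
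\end{proof}

For a window $S$ of $2n-1$ positions and $\theta>0$, the weight $w_S(t)=\exp(-\theta\dist(t,S)/n)$ is $\theta$-slow. Cover $S$ by two patches, and its complement by successive patches on either side. This gives
\begin{equation}\label{eq:expw}
\|\x_S\|_2^2\le\|\x\|_{w_S}^2\le\Big(2+2\sum_{r\ge0}e^{-\theta r}\Big)\|\x\|_p^2\le\Big(4+\frac2\theta\Big)\|\x\|_p^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:srip}]
Take $a=1-\delta_k$ and $\theta=\sqrt a/9$. For every stripe $S$, Lemma~\ref{lem:weight} and \eqref{eq:expw} give
\[
\|\u_S\|_2^2\le\frac9{4a}\Big(4+\frac{18}{\sqrt a}\Big)\|\D\u\|_p^2\le\frac{50}{a^{3/2}}\|\D\u\|_p^2 .
\]

For the example, let $R\ge2$ and $N\ge R+2$. Let $\e_j$ be the coordinate vector at position $j$ in channel $j$, for $1\le j\le R+2$. Define unit vectors of length $n=2$ by
\[
\d_j=\frac{\e_j-\e_{j+1}}{\sqrt2}\ \ (j\le R),\qquad
\d_{R+1}=\frac{\e_{R+1}-\sqrt{R-1}\,\e_{R+2}}{\sqrt R},\qquad
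\d_{R+2}=\e_{R+2},
\]
and let $\D$ consist of all their shifts. Different shifts of this family use disjoint coordinates, so $\D$ is a direct sum of copies of one square matrix. The equation $\sum_ju_j\d_j=\sum_jx_j\e_j$ has the solution
\[
u_j=\sqrt2\sum_{l\le j}x_l\ \ (j\le R),\qquad
u_{R+1}=\sqrt R\sum_{l\le R+1}x_l,\qquad
u_{R+2}=x_{R+2}+\sqrt{R-1}\sum_{l\le R+1}x_l .
\]
The inverse matrix thus has squared Frobenius norm $3R^2+2R\le4R^2$, and the eigenvalues of the Gram matrix are at least $1/(4R^2)$. The Gram matrix is tridiagonal with unit diagonal, so its spectrum is symmetric about $1$. Hence $1-\delta_3\ge1/(4R^2)$.

Taking all $x_j=1$ gives a code with $\|\u\|^s_{0,\infty}\le3$, $\|\D\u\|_p^2=2$ and $\|\u\|_s^2\ge R^3$. The ratio of the last two is at most $2/R^3\le16(1-\delta_3)^{3/2}$. By the first part of the lemma, $\delta_3\to1$ as $R\to\infty$.
\end{proof}

\subsection{Weighted stability of the Euclidean projection}\label{app:weight}

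\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Write $\D=\D^{(L)}$, $\Delt=\hat\gama_L-\gama_L$ and $\z=\D\Delt=\hat\x-\x$. Let $\T$ and $\hat\T$ be the supports of $\gama_L$ and $\hat\gama_L$. Patches and stripes are those of $\D$.

Each sparsity constraint of layer $i$ involves $2n_i^{\rm eff}-1$ consecutive positions of $\gama_i$. These depend on $2n_i^{\rm eff}-1+(n-n_i^{\rm eff})\le2n-1$ consecutive positions of $\gama_L$. It follows that a support is admissible if, in each stripe, it is contained in $\T$ or in $\hat\T$.

We use this to construct competitors. Put $W_j=w(p_j)$ for $j\in\T$, and $W_j=\max\{w(t):\dist(t,p_j)\le2n-2\}$ for $j\notin\T$. For $s>0$, let $\ro^s$ be the restriction of $\Delt$ to $\{j:W_j>s\}$. The code $\hat\gama_L-\ro^s$ agrees with $\gama_L$ where $W_j>s$, and with $\hat\gama_L$ elsewhere. In a stripe that meets $\{w>s\}$, its support lies in $\T$. In any other stripe, its support lies in $\hat\T$. This code therefore generates a signal in $\M^\circ$. Since $\hat\x$ is optimal and each position lies in $n$ patches,
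\begin{equation}\label{eq:opt}
\sum_tF_t(s)\le0,\qquad F_t(s):=\|(\v-\z)_{P_t}\|_2^2-\|(\v-\z+\D\ro^s)_{P_t}\|_2^2 .
\end{equation}

Let $\nu_t$ be the largest norm of the orthogonal projection of $\v_{P_t}$ onto the span of at most $2\lambda_L$ atoms restricted to $P_t$. Clearly $\nu_t\le\|\v_{P_t}\|_2$. For atoms with $p_j\in S_t$, we have $e^{-\theta}w(t)\le W_j\le e^{3\theta}w(t)$. This leads to three ranges of $s$.
\begin{itemize}
\item If $s<e^{-\theta}w(t)$, then $F_t(s)=\|\z_{P_t}\|_2^2-2\langle\v_{P_t},\z_{P_t}\rangle\ge\frac12\|\z_{P_t}\|_2^2-2\nu_t^2$.
\item If $s\ge e^{3\theta}w(t)$, then $F_t(s)=0$.
\item In between, we use \eqref{eq:srip} and the disjoint supports of $\ro^s$ and $\Delt-\ro^s$:
\begin{align*}
F_t(s)&=\|\z_{P_t}\|_2^2-\|(\D(\Delt-\ro^s))_{P_t}\|_2^2-2\langle\v_{P_t},(\D\ro^s)_{P_t}\rangle\\
&\ge-\|(\D(\Delt-\ro^s))_{P_t}\|_2^2-\|(\D\ro^s)_{P_t}\|_2^2-\nu_t^2\ \ge\ -2\|\Delt_{S_t}\|_2^2-\nu_t^2 .
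\end{align*}
\end{itemize}
Integrate \eqref{eq:opt} over $s>0$ and multiply by $2e^\theta$. With $\xi=e^{4\theta}-1$, we find
\[
\sum_tw(t)\|\z_{P_t}\|_2^2\le(4+2\xi)\sum_tw(t)\nu_t^2+4\xi\sum_tw(t)\|\Delt_{S_t}\|_2^2 .
\]
The left side is at least $ne^{-\theta}\|\z\|_w^2$, and the last sum is at most $2ne^\theta\|\Delt\|_w^2$. Put
\[
E=\frac{e^{-\theta}}n\sum_tw(t)\nu_t^2\le\|\v\|_w^2 .
\]
Since $\theta\le1/100$,
\begin{equation}\label{eq:cacc}
\|\z\|_w^2\le e^{2\theta}(4+2\xi)E+8\xi e^{2\theta}\|\Delt\|_w^2\le4(1+5\theta)E+34\,\theta\|\Delt\|_w^2 .
\end{equation}

Let $r=\theta/a_*$, so that $\theta\le r\le1/100$. Lemma~\ref{lem:weight}, applied to $\D^{(i)}$, gives
\[
\|\z\|_w^2\ge a_i(1-6r)\|\gama_i-\hat\gama_i\|_w^2,\qquad1\le i\le L .
\]
The case $i=L$ bounds the last term of \eqref{eq:cacc} by $37r\|\z\|_w^2$. Consequently,
\begin{equation}\label{eq:final}
\|\gama_i-\hat\gama_i\|_w^2\le\frac{4(1+5r)E}{a_i(1-6r)(1-37r)}\le\frac{4E}{a_i(1-50r)},
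\end{equation}
which proves \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Take $w=w_S$ and $\theta=a_*/100$, so that $4+2/\theta\le204/a_*$. The first claim follows from \eqref{eq:weight} and \eqref{eq:expw}.

For Gaussian noise, put $k=2\lambda_L$. Then $\nu_t^2/\sigma^2$ is the maximum of at most $(2nm_L)^k$ chi-squared variables $X$, each with at most $k$ degrees of freedom. Since $\mathbb Ee^{X/4}\le2^{k/2}$, Jensen's inequality gives
\[
\mathbb E\nu_t^2\le4\sigma^2\log\big((2nm_L)^k2^{k/2}\big)\le8\sigma^2\lambda_L\log(3nm_L).
\]
By \eqref{eq:expw}, $\frac1n\sum_tw_S(t)\le204/a_*$. Taking expectations in \eqref{eq:final} completes the proof.
\end{proof}

\subsection{Instability caused by cancellations}\label{app:cancel}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Let $\D_1=\mathbf I$ with $n_1=1$. The constraint $\lambda_1=1$ then allows one non-zero channel per position. For $1\le j\le N$, let $\e_j$ be a coordinate vector at position $j$. For $2\le j\le N$, let $\b_j$ be a unit vector at position $j$ with two non-zero entries. No two of these vectors share a channel. Put $\b_1=\b_{N+1}=0$ and
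\[
\d_j=\pi_j\e_j+\tfrac14\b_j-\alpha_j\b_{j+1},\qquad
\alpha_1=\frac1{4\sqrt N},\qquad\alpha_j=\frac14\ \ (j\ge2),
\]
where $\pi_j\in[\sqrt{7/8},1]$ normalizes $\d_j$. Let $\D_2$ consist of all shifts of these vectors. The $N$ shifted copies of the family use disjoint coordinates, and $\mu(\D_2)\le1/16$. Thus $a_1=1$ and $a_2\ge11/16$.

In a model signal, the coefficient of every shift of every $\b_j$ vanishes, because $\b_j$ occupies two channels. This forces the coefficients of each copy to be a multiple of $\u^*=(\sqrt N,1,\dots,1)$. The signal $\x^*=\sum_ju^*_j\d_j=\sum_j\pi_ju_j^*\e_j$ has one non-zero at every position, so at most one copy is active. Its code has three non-zeros per stripe. Hence $\M$ is the union of the $N$ orthogonal lines spanned by the shifts of $\x^*$.

Take $\x=\x^*$ and $\v=\sum_{j\ge2}\pi_j\e_j$, so that $\|\v\|_{p,2}^2\le2$. The vector $\y$ is orthogonal to all the other lines. Its projection is therefore $(1+h)\x^*$, where
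\[
h=\frac{\langle\v,\x^*\rangle}{\|\x^*\|_2^2}\ge\frac{7(N-1)/8}{2N}\ge\frac14 .
\]
The error in the coefficient of $\d_1$ is $h\sqrt N\ge\sqrt N/4$.
\end{proof}

\end{document}
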